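\documentclass[11pt,reqno]{amsart}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\Exp}{{\sf E}}
\newcommand{\Pro}{{\sf P}}
\newcommand{\ind}[1]{\mathbf{1}_{\{#1\}}}
\DeclareMathOperator*{\esssup}{esssup}

\begin{document}
\title[A short proof of CUSUM optimality]{A short proof of the optimality of CUSUM for continuous likelihood ratios}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We revisit the sequential detection of a change in the law of a stochastic process whose likelihood ratio evolves continuously. We give a short, self-contained proof of the theorem of Chronopoulou and Fellouris that the CUSUM test optimizes Lorden's criterion when time is measured by the quadratic variation of the log-likelihood ratio. The lower bound for an arbitrary detection rule is obtained by summing one elementary inequality over a deterministic grid. It requires no calibration of the rule, no averaging over change-points and no auxiliary optimization problem.
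\end{abstract}

\maketitle

\section{Introduction}
A monitoring scheme should signal promptly once the system that it watches has changed, and it should rarely signal before that. Lorden \cite{lord} turned these two demands into a minimax problem: among the rules whose mean time to a false alarm is at least a given number, find the one whose expected delay is smallest under the least favorable change-point and pre-change history. An account of this and other formulations can be found in the book of Poor and Hadjiliadis \cite{poor}.

Lorden proved that, for independent observations with a fixed law on each side of the change, the Cumulative Sums (CUSUM) test of Page \cite{page} solves this problem asymptotically. Its \textit{exact} optimality is due to Moustakides \cite{moust}, and Ritov \cite{rito} gave a second proof through an auxiliary Bayesian problem. These two methods were carried over to the drift of a Brownian motion by Shiryaev \cite{shir} and Beibel \cite{beib} respectively, and the first was adapted to L\'evy processes by Figueroa-L\'opez and \'Olafsson \cite{fig}. Moustakides \cite{moustito} treated diffusion-type processes by measuring delay in units of Kullback--Leibler information. Chronopoulou and Fellouris \cite{CF} then showed that his result extends to general continuous likelihood ratios, and in particular to processes driven by fractional Brownian motion.

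The proof in \cite{CF} follows that of \cite{moustito}, which is the simplest one known to us. After the performance of CUSUM has been computed, it has three stages: a competing rule is calibrated so that it meets the false alarm constraint with equality, its delay is bounded from below by a ratio of two expectations, and this ratio is minimized under the constraint. For the last two stages, \cite{CF} refers to Theorems 2 and 3 of \cite{moustito}.

In this work, we replace all three stages with a single telescoping sum. To an arbitrary rule we attach a process $\{z_t\}$, where $z_t$ is the position from which a CUSUM test would have the same expected remaining delay as the rule has at time $t$. We then check, one short time step at a time, that the rule raises a false alarm no later, on average, than this CUSUM test would. The check consists of a tangent-line inequality and a change of measure.

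The idea of applying a suitable function to a conditional expectation comes from the Bellman function method, and two of its uses are close to ours. Chikvinidze and Mania \cite{CM} applied It\^o's rule to powers of the expected remaining quadratic variation of a martingale, in order to compare its BMO norms under two equivalent measures. Beznosova and Reznikov \cite[Section 3.1]{BR} obtained the sharp bound on the entropy of a weight on an interval in terms of its $A_\infty$ constant. Their bound is the real-variable counterpart of Lemma \ref{L3} below, and their Bellman function is, in other coordinates, the function that we use. We do not rely on the results of these papers, and we are not aware of an earlier application of the method to Lorden's problem.

Section 2 contains the statement and the complete proof of the theorem. In Section 3 we discuss the continuity of the likelihood ratio, and we close with a summary in Section 4.

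\section{CUSUM optimality for continuous likelihood ratios}
\subsection{Problem formulation}
Let $\{\cF_t\}$ be a filtration on a space $\Omega$ and let $\cF$ be the $\sigma$-algebra that it generates. In \cite{CF} this is the natural filtration of an observed process $\{\xi_t\}$ with continuous paths, but its origin plays no role in the proof. Let $\Pro_\infty$ (no change) and $\Pro_0$ (immediate change) be probability measures on $\cF$ that agree on $\cF_0$ and are equivalent on each $\cF_t$, and set
\begin{equation*}
u_t:=\log \frac{d\Pro_0}{d\Pro_\infty}\Big|_{\cF_t}, \qquad A_t:=\frac12\,\langle u\rangle_t, \qquad t\geq 0 .
\end{equation*}
As in \cite{CF}, the process $\{u_t\}$ is taken to have \textit{continuous paths} (see Section 3). By local equivalence, its quadratic variation $\langle u\rangle$ is the same under both measures.

If the change occurs at time $\tau\in[0,\infty)$, the underlying measure $\Pro_\tau$ equals $\Pro_\infty$ on $\cF_\tau$ and has density $e^{u_t-u_\tau}$ with respect to $\Pro_\infty$ on $\cF_t$ for $t>\tau$. Equivalently, $d\Pro_\tau=e^{-u_\tau}d\Pro_0$. Since this density is $\cF_\tau$-measurable, we have $\Exp_\tau[\,\cdot\,|\cF_\tau]=\Exp_0[\,\cdot\,|\cF_\tau]$.

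A detection rule is an $\{\cF_t\}$-stopping time $T$, which may be infinite. Given $\gamma>0$, we call it $\cJ_M$\textit{-optimal} if it minimizes
\begin{align}\label{JM}
\begin{split}
\cJ_M[T]&:=\sup_{\tau\geq0}\,\esssup\, \Exp_\tau\bigl[(A_T-A_\tau)^+\,|\,\cF_\tau\bigr]\\
&\phantom{:}=\sup_{\tau\geq0}\,\esssup\, \Exp_0\bigl[A_T-A_{T\wedge\tau}\,|\,\cF_\tau\bigr]
\end{split}
\end{align}
subject to $\Exp_\infty[A_T]\geq\gamma$. We call it $\cJ_L$\textit{-optimal} if it minimizes Lorden's original criterion
\begin{equation*}
\cJ_L[T]:=\sup_{\tau\geq0}\,\esssup\, \Exp_\tau\bigl[(T-\tau)^+\,|\,\cF_\tau\bigr]
\end{equation*}
subject to $\Exp_\infty[T]\geq\gamma$.

\subsection{Main result}
The CUSUM test with threshold $c>0$ is
\begin{equation*}
S_c:=\inf\{t\geq0: y_t\geq c\}, \qquad y_t:=u_t-\inf_{0\leq s\leq t}u_s .
\end{equation*}
Its performance is expressed through the functions
\begin{equation*}
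g(x):=e^{-x}+x-1,\qquad h(x):=e^{x}-x-1,\qquad x\in\mathbb{R},
\end{equation*}
each of which restricts to an increasing bijection of $[0,\infty)$. The following is Theorem 2.1 of \cite{CF}.

\begin{theorem}\label{MAIN}
Suppose that
\begin{equation}\label{full}
\lim_{t\to\infty}\langle u\rangle_t=\infty\quad \Pro_0,\Pro_\infty\text{-a.s.}
\end{equation}
Then the CUSUM test that meets the false alarm constraint with equality is $\cJ_M$-optimal. Its threshold solves $h(c)=\gamma$, and $\cJ_M[S_c]=g(c)$. If $\langle u\rangle_t$ is proportional to $t$, then the CUSUM test with $\Exp_\infty[S_c]=\gamma$ is $\cJ_L$-optimal.
\end{theorem}

We begin with a standard observation. The likelihood ratios $e^{u}$ and $e^{-u}$ are martingales under $\Pro_\infty$ and $\Pro_0$ respectively, and It\^o's rule gives $d(e^{\pm u})=\pm e^{\pm u}(du\pm dA)$. Hence
\begin{equation}\label{mart}
\begin{split}
e^{u}\ \text{ and }\ u+A &\quad\text{are local martingales under }\Pro_\infty,\\
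e^{-u}\ \text{ and }\ u-A &\quad\text{are local martingales under }\Pro_0 .
\end{split}
\end{equation}
All four become bounded martingales when they are stopped at
$$R_n:=n\wedge\inf\{t\geq0: |u_t|+A_t\geq n\},\qquad n\in\mathbb{N},$$
and $R_n\uparrow\infty$ by continuity. The first lemma is the usual computation of the performance of CUSUM, as in \cite{moustito} and \cite{CF}.

\begin{lemma}\label{L1}
If \eqref{full} holds, then $\cJ_M[S_c]\leq g(c)$ and $\Exp_\infty[A_{S_c}]=h(c)$ for every $c>0$.
\end{lemma}

\begin{proof}
The running minimum of $u$ moves only when $y=0$, and $g'(0)=h'(0)=0$. Since $g''=1-g'$ and $h''=1+h'$, It\^o's rule gives
$$dg(y)-dA=g'(y)\,(du-dA),\qquad dh(y)-dA=h'(y)\,(du+dA).$$
By \eqref{mart}, $g(y)-A$ and $h(y)-A$ are local martingales under $\Pro_0$ and $\Pro_\infty$ respectively. They are bounded up to time $S:=S_c\wedge R_n$, so that
\begin{align*}
\Exp_0[A_S-A_{S\wedge\tau}\,|\,\cF_\tau]&=\Exp_0[g(y_S)\,|\,\cF_\tau]-g(y_{S\wedge\tau})\leq g(c),\\
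\Exp_\infty[A_S]&=\Exp_\infty[h(y_S)]\leq h(c).
\end{align*}
As $n\to\infty$, monotone convergence yields $\cJ_M[S_c]\leq g(c)$ and $\Exp_\infty[A_{S_c}]<\infty$. By \eqref{full}, the latter forces $S_c<\infty$, and hence $y_{S_c}=c$, $\Pro_\infty$-a.s. Therefore $\Exp_\infty[h(y_S)]\to h(c)$ by bounded convergence.
\end{proof}

The functions $g$ and $h$ are linked by the identity $h'(x)=e^{x}g'(x)$. Thus, on $[0,\infty)$, $h$ is a convex function of $g$ with slope $e^x$. The next lemma is the corresponding tangent-line inequality, with an error term when the point of tangency is negative. For $w\geq0$ it is, up to notation, the pointwise inequality used in the proof of \cite[Theorem 3]{moustito}.

\begin{lemma}\label{L2}
For $z\geq0$ and $w\in\mathbb{R}$, with $w^-:=\max(-w,0)$,
\begin{equation}\label{tangent}
h(z)-h(w)-e^{w}\,[g(z)-g(w)]\;\geq\;-(w^-)^3 .
\end{equation}
\end{lemma}

\begin{proof}
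The left-hand side equals $\int_w^z(1-e^{w-x})(e^x-1)\,dx$. For $x>0$ the integrand has the sign of $x-w$, so these points make a nonnegative contribution to the oriented integral. Negative $x$ occur only if $w<0$, and on $[w,0]$ both factors are at most $|w|$ in absolute value.
\end{proof}

We can now show that no rule has a better trade-off than the one in Lemma \ref{L1}. The argument is suggested by the fact that the expected remaining delay of $S_b$ at time $t\leq S_b$ is $g(b)-g(y_t)$. For an arbitrary rule, we read this formula backwards and use it to \textit{define} a substitute for $y_t$.

\begin{lemma}\label{L3}
If $T$ is a stopping time and $\cJ_M[T]\leq g(b)$ for some $b\geq0$, then $\Exp_\infty[A_T]\leq h(b)$.
\end{lemma}

\begin{proof}
Replacing $T$ by $T\wedge R_n$ does not increase $\cJ_M$, so by monotone convergence we may assume that $T\leq R_n$. We stop everything at $T$, that is, we write $u_t$, $A_t$, $\cF_t$ for $u_{t\wedge T}$, $A_{t\wedge T}$, $\cF_{t\wedge T}$. By optional sampling, $e^{u_t}$ is still the density of $\Pro_0$ with respect to $\Pro_\infty$ on $\cF_t$, and the four processes in \eqref{mart} are bounded martingales. By \eqref{JM} and the tower property, $0\leq\Exp_0[A_T-A_t\,|\,\cF_t]\leq g(b)$. Hence, for each $t$ there is an $\cF_t$-measurable random variable $z_t\in[0,b]$ such that
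\begin{equation}\label{z}
g(z_t)=g(b)-\Exp_0[A_T-A_t\,|\,\cF_t].
\end{equation}

Fix $s<t$ and set $w:=z_s+u_t-u_s$. Inserting $w$ in the definitions of $h$ and $g$ and using the martingales in \eqref{mart}, we obtain
\begin{align}
\Exp_\infty[h(w)\,|\,\cF_s]&=h(z_s)+\Exp_\infty[A_t-A_s\,|\,\cF_s], \label{hw}\\
\Exp_0[g(w)\,|\,\cF_s]&=g(z_s)+\Exp_0[A_t-A_s\,|\,\cF_s]=\Exp_0[g(z_t)\,|\,\cF_s], \label{gw}
\end{align}
where the last equality follows from \eqref{z}. We now set $z=z_t$ in \eqref{tangent} and take expectations under $\Pro_\infty$. The term that involves $g$ vanishes, because the slope $e^w$ is the likelihood ratio $e^{u_t}$ times an $\cF_s$-measurable factor:
\begin{equation*}
\Exp_\infty\bigl[e^{w}\,\{g(z_t)-g(w)\}\bigr]=\Exp_0\bigl[e^{z_s-u_s}\,\{g(z_t)-g(w)\}\bigr]=0
\end{equation*}
by \eqref{gw}. In view of \eqref{hw} and of $w^-\leq|u_t-u_s|$, what remains is
\begin{equation}\label{step}
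\Exp_\infty[A_t-A_s]\leq\Exp_\infty[h(z_t)-h(z_s)]+\Exp_\infty\bigl[|u_t-u_s|^3\bigr].
\end{equation}

Divide $[0,n]$ into $N$ equal intervals, let $\Delta_1,\ldots,\Delta_N$ be the increments of $u$ over them, and sum \eqref{step} over these intervals. Since $A_n=A_T$ and $0\leq h(z_t)\leq h(b)$, we get
\begin{equation*}
\Exp_\infty[A_T]\leq h(b)+\Exp_\infty\Bigl[\max_k|\Delta_k|\cdot\sum_k\Delta_k^2\Bigr].
\end{equation*}
As $N\to\infty$, $\max_k|\Delta_k|\to0$ in $L^2(\Pro_\infty)$, because $u$ is bounded and continuous. The sums of squared increments of a bounded martingale are bounded in $L^2$, uniformly over all partitions \cite[Chapter 1, Lemma 5.9]{KS}. The same is then true of $\sum_k\Delta_k^2$, because $u$ is the difference of the bounded martingale $u+A$ and the bounded increasing process $A$. By the Cauchy--Schwarz inequality, the last expectation tends to $0$.
\end{proof}

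\begin{proof}[Proof of Theorem \ref{MAIN}]
By Lemma \ref{L1}, $S_c$ meets the constraint with equality exactly when $h(c)=\gamma$. Fix this $c$, and let $T$ be any rule with $\Exp_\infty[A_T]\geq\gamma$ and $\cJ_M[T]<\infty$. Write $\cJ_M[T]=g(b)$ with $b\geq0$. Lemma \ref{L3} gives $h(b)\geq\Exp_\infty[A_T]\geq h(c)$, so $b\geq c$ and
$$\cJ_M[T]=g(b)\geq g(c)\geq\cJ_M[S_c].$$
Thus $S_c$ is $\cJ_M$-optimal, and the choice $T=S_c$ shows that $\cJ_M[S_c]=g(c)$.

If $A_t=\kappa t$ for a constant $\kappa>0$, then $\cJ_M[T]=\kappa\,\cJ_L[T]$ and $\Exp_\infty[A_T]=\kappa\,\Exp_\infty[T]$ for every $T$. Lorden's problem is then the one just solved, with $\kappa\gamma$ in place of $\gamma$.
\end{proof}

\subsection{Comparison with the earlier proof}
Besides Lemma \ref{L1}, the argument of \cite{CF} and \cite{moustito} requires, with $T_c:=T\wedge S_c$,
\begin{enumerate}
\item[(i)] performance formulas for $T_c$ with arbitrary $T$, and the continuity of $c\mapsto\Exp_\infty[A_{T_c}]$, in order to reduce to rules with $\Exp_\infty[A_T]=\gamma$ \cite[Lemmas 2.3 and 2.4]{CF};
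\item[(ii)] the bound $\cJ_M[T]\geq\Exp_\infty[e^{y_{T_c}}g(y_{T_c})]\,/\,\Exp_\infty[e^{y_{T_c}}]$, which comes from integrating the conditional delays over all change-points against a random measure generated by the running minimum of $u$ \cite[Theorem 2]{moustito};
\item[(iii)] the minimization of this ratio under the false alarm constraint \cite[Theorem 3]{moustito}.
\end{enumerate}
Of all this, only the calculus inequality of Lemma \ref{L2} survives in our proof. The CUSUM statistic and the running minimum do not appear in Lemma \ref{L3}, which uses no stochastic calculus beyond \eqref{mart}. Moreover, each sum involves the conditional delay at only finitely many deterministic change-points, where \eqref{JM} bounds it by definition. Thus there is no need to extend the criterion to random change-points, or to choose a version of the conditional delay with regular paths. The one ingredient that we add is the standard fact that the cubic variation of $u$ vanishes.

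\section{The continuity of the likelihood ratio}
Theorem \ref{MAIN} is presented in \cite{CF} for observations with continuous paths, and the continuity of $e^{\pm u}$ is taken for granted at the start of its proof \cite[Lemma 2.2]{CF}. In this section we note that this property holds in the applications of that paper, and that the theorem is false without it.

\subsection{The case of diffusion-type and fractional processes}
In the models of \cite{CF} and \cite{moustito}, the log-likelihood ratio has the form
$$u_t=\int_0^tQ_s\,d\zeta_s-\frac12\int_0^tQ_s^2\,d\langle\zeta\rangle_s,$$
where $\zeta$ is a continuous $\Pro_\infty$-martingale. For a Brownian motion that acquires a drift, $\zeta$ is the observed process and $Q$ is the drift. For a fractional Brownian motion, $\zeta$ is its fundamental martingale and $Q$ is a transform of the drift \cite[Theorem 3.1]{CF}. In both cases $u$ is continuous, and \eqref{full} reads $\int_0^\infty Q_s^2\,d\langle\zeta\rangle_s=\infty$ a.s.\ under both measures, which is the condition imposed in those papers.

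\subsection{The case of a likelihood ratio with a jump}
Let $X$ be a Brownian motion with unit variance, whose drift is $0$ under $\Pro_\infty$ and $\sqrt2$ under $\Pro_0$. Let $\eta\in\{1,2\}$ be independent of $X$, with
$$\Pro_\infty(\eta=2)=\Pro_0(\eta=1)=p:=(1+e^2)^{-1},$$
and suppose that we observe the continuous process $\xi_t:=X_{t\wedge1}+\eta\,(X_t-X_{t\wedge1})$. Its quadratic variation reveals $\eta$ immediately after time $1$, so that
$$u_t=\sqrt2\,X_t-t+(4\eta-6)\,\ind{t>1},\qquad A_t=t+2\cdot\ind{t>1},$$
where $\langle u\rangle$ is understood as the limit of sums of squared increments. In particular, \eqref{full} holds.

For $\gamma=1/5$, the constant rule $T\equiv1/5$ satisfies the constraint and has $\cJ_M[T]=1/5$. On the other hand, for any $c>0$ the event $\{\max_{t\leq1}y_t<c\}\in\cF_1$ has positive probability. If it occurs and $\eta=1$, then $u$ jumps downwards, so that $S_c>1$ and $A_{S_c}-A_1\geq2$. Taking $\tau=1$ in \eqref{JM}, we find $\cJ_M[S_c]\geq2p>1/5$, and no CUSUM test is optimal. Hence the continuity of $u$ does not follow from that of $\xi$, and it has to be read as a hypothesis of the theorem in \cite{CF}.

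\section{Conclusions}
We gave a direct proof that CUSUM is optimal for the Kullback--Leibler version of Lorden's criterion whenever the log-likelihood ratio is continuous and its quadratic variation diverges, and for the original criterion when this quadratic variation is linear in time. The proof rests on the identity $h'(x)=e^xg'(x)$. It makes $h$ a convex function of $g$, and it makes the slope of this function a multiple of the likelihood ratio, which carries the constraint on the delay from the post-change to the pre-change measure.

\end{document}
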